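\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Orow}{\mathcal{O}_{\mathrm{row}}}
\numberwithin{equation}{section}

\begin{document}

\title[Order of convergence of cyclic Jacobi methods]{The order of convergence of cyclic Jacobi methods and Ramsey numbers of triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper examines how the pivot ordering affects the order of convergence of the cyclic Jacobi method for symmetric matrices of size $n\geq3$, when the limit has distinct diagonal elements. To each ordering we attach a number $\rho>2$ and prove that the order per sweep is at least $\rho$. For an irreducible matrix it is almost surely equal to $\rho$ if the rotation angles carry arbitrarily small random relative errors and the pivot element is overwritten by zero. The largest value of $\rho$ is governed by the multicolor Ramsey numbers of the triangle and equals $2+\Theta(\log\log n/\log n)$. For the row-cyclic ordering we find $\rho$ for every $n$. For $n=4$ the $720$ orderings give five values, from $2.918\ldots$ to $2+\sqrt5$, and each is attained in exact arithmetic.
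\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the asymptotic speed of cyclic Jacobi methods. Its starting point is the work of Begovi\'c Kova\v{c} and Hari~\cite{BH}, who proved that all $720$ cyclic strategies for symmetric $4\times4$ matrices are globally convergent. They point out that these strategies behave very differently, and their final estimates indicate cubic convergence of the $J$-Jacobi method under the parallel ones. This suggests a question. What is the order of convergence of each cyclic strategy, and how large can it be for matrices of size $n$?

Let $A^{(0)}=A$ be real symmetric of size $n\geq3$, and let $N=n(n-1)/2$. Step $k$ of the Jacobi method selects a pivot pair $(i,j)$, $i<j$, and the angle $\phi_k\in[-\frac\pi4,\frac\pi4]$ with
$$\tan 2\phi_k=2a_{ij}^{(k)}\big/\big(a_{ii}^{(k)}-a_{jj}^{(k)}\big),$$
where $\phi_k=0$ if $a_{ij}^{(k)}=0$. A program knows this angle only up to a relative error, and it stores a zero in the pivot position. Accordingly, we form $A^{(k+1)}$ by rotating $A^{(k)}$ in the $(i,j)$ plane through the angle
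$$\psi_k=(1+\varepsilon_k)\phi_k,\qquad|\varepsilon_k|\leq\tfrac12,$$
and then setting the elements $(i,j)$ and $(j,i)$ to zero. Thus, for $l\neq i,j$,
\begin{equation}\label{step}
a_{il}^{(k+1)}=a_{il}^{(k)}\cos\psi_k+a_{jl}^{(k)}\sin\psi_k,\qquad
a_{jl}^{(k+1)}=a_{jl}^{(k)}\cos\psi_k-a_{il}^{(k)}\sin\psi_k.
\end{equation}
We call $(A^{(k)},k\geq0)$ a \emph{process}. It is \emph{exact} if all $\varepsilon_k=0$, and then it is the usual Jacobi method. It is \emph{regular} if it converges to a diagonal matrix with distinct diagonal elements. Under a cyclic strategy, every process that starts close enough to such a matrix is regular (Proposition~\ref{pr:upper}).

Write $A^{[t]}=A^{(tN)}$ and $S(A)=(\sum_{r<s}a_{rs}^2)^{1/2}$. A process has \emph{order at least} $p$ if $S(A^{[t]})\leq\exp(-cp^t)$ for some $c>0$ and all large $t$. It has \emph{order exactly} $p$ if also $S(A^{[t]})\geq\exp(-Cp^t)$ for some $C$ and all large $t$.

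Quadratic convergence of cyclic methods goes back to \cite{Hen,Sch,Wil}; for a recent result see~\cite{Har}. Hansen~\cite{Han} compared orderings by means of a preference factor. The closest earlier work is by Mascarenhas~\cite{Mas}, from whom we take the idea of following the different speeds of individual elements. He constructed \emph{quasi-cyclic} strategies, which repeat some pairs, with order $3$ per $1.25$ sweeps, that is, $3^{4/5}\approx2.41$ per sweep. One such strategy is analyzed further in~\cite{RH}. We have not found in the literature the exact order of a cyclic strategy for general $n$, or an upper bound valid for all cyclic strategies.

We show that the order is described by an eigenvalue $\rho$ of a piecewise linear map on the metrics on $n$ points. Every regular process has order at least $\rho$, and always $\rho>2$. If $A$ is irreducible and the $\varepsilon_k$ are random, however small, a regular process almost surely has order exactly $\rho$. Let $\nu(n)$ be the least number of colors in an edge coloring of the complete graph $K_n$ with no monochromatic triangle. For $n\geq6$ we prove
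$$1+2^{1/\nu(n)}<\max\rho<2\cdot2^{1/(\nu(n)-2)},$$
where the maximum is over all $N!$ orderings. This determines $\max\rho-2$ within a factor $2+o(1)$. Both estimates are constructive: a coloring yields a fast ordering, and a fast ordering yields a coloring.

In exact arithmetic we prove that $\rho$ is attained under a nondegeneracy condition, for the row-cyclic ordering with odd $n$, and for all orderings with $n=4$. We do not know whether it is attained by an exact process for every ordering.

There are five sections. Section~\ref{sec:ord} defines $\rho$ and states the main result, Theorem~\ref{tm:main}. Section~\ref{sec:aux} contains the estimates for the matrix elements and the link with colorings. The main theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:appl} treats the row-cyclic strategy and the $4\times4$ case.

\section{Pivot orderings and their exponents}\label{sec:ord}

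Let $\mathbf P_n$ be the set of pairs $(r,s)$, $1\leq r<s\leq n$. We view them as the edges of $K_n$ and identify $(s,r)$ with $(r,s)$. An ordering $\cO=I(0),\ldots,I(N-1)$ of $\mathbf P_n$ defines a cyclic strategy through $I(k+N)=I(k)$.

For a nonnegative vector $y=(y_e,\ e\in\mathbf P_n)$, let $T_{ij}y$ be obtained by replacing the coordinate $y_{ij}$ with
$$\min_{l\neq i,j}\,(y_{il}+y_{lj}).$$
Set $F=T_{I(N-1)}\circ\cdots\circ T_{I(0)}$. These maps are continuous, monotone, concave and positively homogeneous. If $y$ is a pseudometric, then $T_{ij}$ lengthens one edge as far as the triangle inequalities permit, so $T_{ij}y$ is again a pseudometric. The next proof follows the usual pattern of nonlinear Perron--Frobenius theory~\cite{LN}.

\begin{Proposition}\label{pr:eig}
There is exactly one number $\rho$ such that $Fx=\rho x$ for some positive vector $x$. It satisfies $\rho\geq2$. If $y$ is positive and $Fy\geq\lambda y$, then $\rho\geq\lambda$.
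\end{Proposition}

\begin{proof}
The pseudometrics $y$ with $Fy\geq2y$ form a closed convex cone. It contains the vector of ones and is invariant under $F$. Brouwer's theorem, applied to $y\mapsto Fy/\|Fy\|_1$, gives a pseudometric $x\neq0$ with $Fx=\rho x$ and $\rho\geq2$. Put
\begin{equation}\label{orbit}
x^{(0)}=x,\qquad x^{(k+1)}=T_{I(k)}x^{(k)}.
\end{equation}
Each coordinate is changed once per sweep, so step $k$ multiplies the coordinate $I(k)$ by $\rho$. Suppose that $x_{rs}=0$. Then $x^{(k)}_{rl}=x^{(k)}_{sl}$ for all $k$ and all $l\neq r,s$. The step with pivot pair $(r,l)$ multiplies only the left side by $\rho$, so both sides vanish. All distances from $r$ are then zero, which contradicts $x\neq0$. Hence $x$ is positive.

If $0<y\leq Cx$ and $Fy\geq\lambda y$ with $\lambda>0$, then $\lambda^ty\leq F^ty\leq C\rho^tx$ for all $t$. This gives $\lambda\leq\rho$, and the uniqueness as well.
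\end{proof}

\begin{Definition}
The number $\rho=\rho(\cO)$ is the \emph{exponent} of the ordering $\cO$.
\end{Definition}

For a triangle of $K_n$ whose edges appear in $\cO$ in the order $e,f,g$, consider
\begin{equation}\label{tri}
\lambda y_e\leq y_f+y_g,\qquad\lambda y_f\leq y_g+\lambda y_e,\qquad y_g\leq y_e+y_f.
\end{equation}
We say that these inequalities \emph{belong} to $e$, $f$ and $g$, respectively. Thus one inequality belongs to $(r,s)$ for each third index $l$. Going through one sweep step by step gives two facts about a positive vector $y$ and $\lambda>0$.
\begin{itemize}
\item If \eqref{tri} holds for all triangles, then $Fy\geq\lambda y$, and so $\rho(\cO)\geq\lambda$.
\item We have $Fy=\lambda y$ if and only if \eqref{tri} holds for all triangles and, for every pair, at least one of the inequalities belonging to it is an equality.
\end{itemize}
In the second case, an index $l$ that gives equality is called \emph{active} for that pair.

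Our main result is the following.

\begin{Theorem}\label{tm:main}
Let $n\geq3$ and let $\cO$ be an ordering of $\mathbf P_n$.
\begin{itemize}
\item[(i)] We have $\rho(\cO)>2$. Every regular process under $\cO$, exact or not, has order at least $\rho(\cO)$.
\item[(ii)] Let $A$ be irreducible. Let the $\varepsilon_k$ be independent and uniformly distributed on $[-\eta_k,\eta_k]$, where $0<\eta_k\leq\frac12$ and $\log(1/\eta_k)=O(2^{k/N})$. Then, almost surely, the process has order exactly $\rho(\cO)$ if it is regular.
\item[(iii)] Let $\rho_n^*$ be the largest exponent of an ordering of $\mathbf P_n$. For $n\geq6$,
$$1+2^{1/\nu(n)}<\rho_n^*<2\cdot2^{1/(\nu(n)-2)}.$$
Consequently, $\rho_n^*=2+\Theta(\log\log n/\log n)$ as $n\to\infty$.
\end{itemize}
\end{Theorem}

The proof is given in Section~\ref{sec:proof}. In (ii) the bound $\eta_k$ may be an arbitrarily small constant, and it may even be squared after every sweep.

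\section{Auxiliary results}\label{sec:aux}

Fix $\cO$ and a positive eigenvector $x$ with $\min_ex_e=1$. Define $x^{(k)}$ by~\eqref{orbit}. Then $x^{(k+N)}=\rho x^{(k)}$, and we use this relation for negative $k$ too. Right after the step with pivot pair $(r,s)$ we have $x^{(k)}_{rs}\leq x^{(k)}_{rl}+x^{(k)}_{ls}$, with equality exactly for the active $l$. Until that pair returns, only the right side can grow. Hence every $x^{(k)}$ is a metric. Also,
$$\xi_k:=\min_ex_e^{(k)}\geq\rho^{\lfloor k/N\rfloor},\qquad\xi_{tN}=\rho^t.$$

\subsection{Upper bounds for the elements}

Let $D=\operatorname{diag}(d_1,\ldots,d_n)$ and suppose that $\delta=\min_{r\neq s}|d_r-d_s|>0$. Put $K=2N\log(1+3/\delta)$.

\begin{Proposition}\label{pr:upper}
Let $L$ be sufficiently large. Suppose that $|a_{rr}-d_r|\leq\delta/8$ for all $r$ and $|a_e|\leq\exp(-Lx_e)$ for all $e\in\mathbf P_n$. Then every process starting from $A$ is regular, and
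\begin{equation}\label{upper}
|a_{rr}^{(k)}-d_r|\leq\delta/4,\qquad|a_e^{(k)}|\leq\exp\big(-(L-K)x_e^{(k)}\big),\qquad k\geq0.
\end{equation}
\end{Proposition}

\begin{proof}
Put $L_0=L$ and $L_{k+1}=L_k-\log(1+3/\delta)/\xi_k$. Since $\rho\geq2$, we have $L_k\geq L-K>0$. We prove \eqref{upper} by induction, with $L_k$ in place of $L-K$.

At step $k$ we have $|\phi_k|\leq|a_{ij}^{(k)}|/|a_{ii}^{(k)}-a_{jj}^{(k)}|$, so $|\psi_k|\leq3|a_{ij}^{(k)}|/\delta$. Relation~\eqref{step} and the triangle inequality for $x^{(k)}$ give
$$|a_{il}^{(k+1)}|\leq(1+3/\delta)\exp\big(-L_kx_{il}^{(k)}\big)\leq\exp\big(-L_{k+1}x_{il}^{(k+1)}\big).$$
The same holds for $(j,l)$. The pivot element becomes zero, and the other off-diagonal elements do not change. A diagonal element moves by at most
$$|a_{ii}^{(k)}-a_{jj}^{(k)}|\sin^2\psi_k+|a_{ij}^{(k)}\sin2\psi_k|\leq3|a_{ij}^{(k)}|\leq3\exp(-(L-K)\xi_k).$$
For large $L$ the sum of these bounds over all $k$ is below $\delta/8$. This completes the induction and shows that the diagonal elements have distinct limits.
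\end{proof}

\subsection{Lower bounds for the elements}

We shall use the identity
$$|\sin2\phi_k|=2|a_{ij}^{(k)}|\big((a_{ii}^{(k)}-a_{jj}^{(k)})^2+4(a_{ij}^{(k)})^2\big)^{-1/2},\qquad a_{ij}^{(k)}\neq0.$$
It implies
\begin{equation}\label{angle}
|\sin\phi_k|\geq c\,|a_{ij}^{(k)}|,
\end{equation}
where $c>0$ depends only on a bound for the iterates.

\begin{Proposition}\label{pr:random}
Let $A$ be irreducible. Let the $\varepsilon_k$ be independent and uniform on $[-\eta_k,\eta_k]$, where $0<\eta_k\leq\frac12$ and $\sum_k\rho^{-k/N}\log(1/\eta_k)<\infty$. Almost surely, if the process is regular, then $S(A^{[t]})\geq\exp(-C\rho^t)$ for some $C$ and all large $t$.
\end{Proposition}

\begin{proof}
Consider step $k$. Denote the elements of $A^{(k)}$ and $A^{(k+1)}$ by $a_e$ and $a_e'$. For $\{r,s\}=\{i,j\}$ and $l\neq i,j$ we have
$$a_{rl}'=B\cos\psi_k,\qquad B=a_{rl}\pm a_{sl}\tan\psi_k,\qquad\cos\psi_k>\tfrac13.$$
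Condition on $A^{(k)}$. If $\phi_ka_{sl}\neq0$, then $B$ is a monotone function of $\varepsilon_k$ whose derivative has modulus at least $|\phi_ka_{sl}|$. The probability of $|B|\leq\kappa|\phi_ka_{sl}|$ is therefore at most $\kappa/\eta_k$.

Taking $\kappa=0$, we find that almost surely, at every step,
\begin{equation}\label{nonzero}
a_{rl}\neq0\ \text{ or }\ a_{rs}a_{sl}\neq0\quad\Longrightarrow\quad a_{rl}'\neq0.
\end{equation}
Next take $\kappa=\eta_kk^{-2}$. By the Borel--Cantelli lemma, almost surely $|B|\geq\kappa|\phi_ka_{sl}|$ for all large $k$ and all choices of $r,s,l$. Since $|\tan\psi_k|\leq5|\phi_k|$, we then also have $|a_{rl}|\leq(1+5/\kappa)|B|$. For a regular process, these bounds and~\eqref{angle} give
\begin{equation}\label{nocancel}
|a_{rl}'|\geq\exp(-\ell_k)\max\{|a_{rl}|,|a_{rs}a_{sl}|\},\qquad\ell_k=\log(k^3/\eta_k),
\end{equation}
for all large $k$.

Take a simple path in the graph of $A^{(k)}$ whose pair of endpoints is not $(i,j)$. If it uses the edge $(i,j)$, then it contains a subpath $r,s,l$ with $\{r,s\}=\{i,j\}$, read in one of the two directions. Replace this subpath by the edge $(r,l)$. By~\eqref{nonzero}, the resulting path lies in the graph of $A^{(k+1)}$. Since $n\geq3$, all these graphs are therefore connected.

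For large $k$ give the edge $e$ the length $-\log|a_e^{(k)}|\in(0,\infty]$. Let $z^{(k)}$ be the shortest path metric, which is finite. Applying the same replacement to a shortest path and using~\eqref{nocancel}, we obtain
$$z_e^{(k+1)}\leq z_e^{(k)}+n\ell_k,\qquad e\neq(i,j).$$
The triangle inequality for $z^{(k+1)}$ bounds the remaining coordinate. Thus, in every coordinate,
$$z^{(k+1)}\leq T_{ij}z^{(k)}+2n\ell_k.$$
Hence $z^{(k)}\leq C_kx^{(k)}$ implies $z^{(k+1)}\leq(C_k+2n\ell_k/\xi_k)x^{(k+1)}$. The series $\sum\ell_k/\xi_k$ converges, so $z^{(k)}\leq Cx^{(k)}$ for some $C$ and all large $k$. Finally,
$$-\log S(A^{(k)})\leq\min_e\big(-\log|a_e^{(k)}|\big)=\min_ez_e^{(k)}\leq C\xi_k.\qedhere$$
\end{proof}

If the minima that define $F$ have no ties at $x$, random errors are not needed.

\begin{Proposition}\label{pr:exact}
Suppose that every pair has exactly one active index. Then, for all $A$ in some nonempty open set, the exact process is regular and has order exactly $\rho$.
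\end{Proposition}

\begin{proof}
Call $(r,s)$ \emph{slack} at step $k$ if $x_{rs}^{(k)}<x_{rl}^{(k)}+x_{ls}^{(k)}$ for all $l\neq r,s$. The pivot pair is always slack, because $\rho>1$. By periodicity there is $\sigma>0$ such that, in every strict triangle inequality of every $x^{(k)}$, the larger side is at least $1+\sigma$ times the smaller one. Fix $D$ as above and a large $L$. Consider the matrices with $|a_{rr}-d_r|<\delta/8$ and
\begin{align*}
\exp(-(L+1)x_e)<|a_e|&<\exp(-Lx_e)&&\text{if $e$ is slack at step $0$,}\\
|a_e|&<\exp(-(1+\sigma)Lx_e)&&\text{otherwise.}
\end{align*}
Proposition~\ref{pr:upper} applies to them.

Follow the element $(r,s)$ from one annihilation, or from step $0$, to its next annihilation. In this period $X=x_{rs}^{(k)}\geq1$ is constant. A step with pivot pair $(r,l)$ multiplies the element by a cosine and adds $\pm a_{ls}^{(k)}\sin\phi_k$. The same holds with $r$ and $s$ interchanged. Call the added term \emph{main} if $x_{rl}^{(k)}+x_{ls}^{(k)}=X$. This happens exactly when $l$ is active and neither $(r,l)$ nor $(l,s)$ has been a pivot pair since $(r,s)$ last was, counting negative steps as well. So a pair is slack exactly when no main term remains to be added in the current period. For a pair that is slack at step $0$, we regard its initial value as its main term.

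By~\eqref{upper}, the remaining contributions, including the initial value of a pair that is not slack, have total modulus at most
\begin{equation}\label{rest}
(1+3N/\delta)\exp\big(-(1+\sigma)(L-K)X\big).
\end{equation}

When a main term is added, the pair $(l,s)$ is slack. Otherwise, omitting the superscript $k$, we would have $x_{ls}=x_{lh}+x_{hs}$ for some $h\neq l,s$. Here $h\neq r$, because $x_{ls}<X$. Then
$$x_{rh}+x_{hs}\leq x_{rl}+x_{lh}+x_{hs}=X,$$
and $h$ would be a second active index for $(r,s)$.

Take $c$ from~\eqref{angle}, which for large $L$ depends only on $D$. Choose $M\geq1$ with $2^{-N/2}cM\geq2$, and put $K'=1+\log(2^{1+N/2}M)$. We claim that
\begin{equation}\label{lower}
|a_e^{(k)}|\geq M\exp\big(-(L+K')x_e^{(k)}\big)\qquad\text{whenever $e$ is slack at step $k$.}
\end{equation}
We use induction on $k$. The product of the cosines in one period is at least $2^{-N/2}$. After multiplication by them, a main term has modulus at least $2M\exp(-(L+K')X)$. For an initial value this follows from the choice of $K'$. For an added term it follows from~\eqref{angle} and the induction hypothesis for $(r,l)$ and $(l,s)$. If $L$ is large, then \eqref{rest} is less than $M\exp(-(L+K')X)$ for all $X\geq1$. This proves~\eqref{lower}. Applying it to the pivot pair at step $tN$ gives $S(A^{[t]})\geq\exp(-C\rho^t)$.
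\end{proof}

\begin{Remark}\label{rm:ties}
The proof remains valid with several active indices, provided that
\begin{itemize}
\item[(a)] the pair $(l,s)$ is slack whenever a main term is added, and
\item[(b)] the main terms added to one element in one period have the same sign.
\end{itemize}
Condition (b) can be checked within the induction. Indeed, a slack element has the sign of its main terms, and the main term added at the pivot pair $(r,l)$ has the sign of $a_{rl}^{(k)}a_{ls}^{(k)}/(d_r-d_l)$.
\end{Remark}

\subsection{Orderings and triangle-free colorings}

\begin{Proposition}\label{pr:col1}
Suppose that $\cO$ is a concatenation of $p\geq2$ segments, none of which contains all three edges of a triangle. Then $\rho(\cO)>1+2^{1/p}$.
\end{Proposition}

\begin{proof}
Let $\mu>1$ satisfy $\mu^p=1+\mu$, and put $\lambda=\mu^p$. Then $\mu>2^{1/p}$. Number the segments $0,\ldots,p-1$ and set $y_e=\mu^\alpha$ for $e$ in segment $\alpha$. The edges $e,f,g$ of a triangle lie in segments $\alpha\leq\beta\leq\gamma\leq p-1$ with $\alpha<\gamma$. Therefore
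\begin{align*}
\lambda y_e&=\mu^\alpha+\mu^{\alpha+1}\leq\mu^\beta+\mu^\gamma=y_f+y_g,\\
\lambda y_f&=\mu^\beta+\mu^{\beta+1}\leq\mu^\gamma+\mu^{p+\alpha}=y_g+\lambda y_e,\\
\lambda y_g&=\mu^\gamma+\mu^{\gamma+1}\leq\mu^{p+\alpha}+\mu^{p+\beta}=\lambda y_e+\lambda y_f.
\end{align*}
Thus \eqref{tri} holds, and $\rho(\cO)\geq\lambda=1+\mu$.
\end{proof}

\begin{Proposition}\label{pr:col2}
Let $p\geq2$ be an integer. If $\rho(\cO)\geq2^{p/(p-1)}$, then $\nu(n)\leq p$.
\end{Proposition}

\begin{proof}
Put $\mu=\rho^{1/p}$, so that $\rho/\mu\geq2$. Give the edge $e$ the color $\lfloor\log_\mu x_e\rfloor\bmod p$. Suppose that the edges $e,f,g$ of a triangle, listed as in $\cO$, all have color $\alpha$. Define
$$w_0=x_e,\quad w_1=x_f,\quad w_2=x_g,\qquad w_{m+3}=\rho w_m.$$
The inequalities~\eqref{tri} say that $w_{m+2}\leq w_m+w_{m+1}$ for all $m\geq0$. All terms of the sequence lie in
$$\bigcup_{h\in\mathbb Z}\,[\mu^\alpha\rho^h,\ \mu^{\alpha+1}\rho^h).$$
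Choose $h$ so that $W=\mu^{\alpha+1}\rho^h$ exceeds $w_0$ and $w_1$. No term lies in $[W,2W)$, because the next interval starts at $W\rho/\mu$. If two consecutive terms are below $W$, the next one is below $2W$ and hence below $W$. So the sequence is bounded, which contradicts $w_{3m}=\rho^mw_0$.
\end{proof}

\section{Proof of Theorem~\ref{tm:main}}\label{sec:proof}

(i) Cut $\cO$ into $\lceil N/2\rceil$ segments of at most two pairs. Proposition~\ref{pr:col1} gives $\rho(\cO)>2$. If a regular process has limit $D$, then some $A^{[t_0]}$ satisfies the assumptions of Proposition~\ref{pr:upper}. Hence
$$S(A^{[t]})\leq\sqrt N\exp\big(-(L-K)\rho^{t-t_0}\big),\qquad t\geq t_0.$$

(ii) Since $\rho>2$, the series in Proposition~\ref{pr:random} converges. That proposition and (i) give the assertion.

(iii) For $n\geq6$ we have $\nu=\nu(n)\geq3$. Take a coloring with $\nu$ colors and no monochromatic triangle, and list the pairs color by color. Proposition~\ref{pr:col1} gives the lower bound. Proposition~\ref{pr:col2} with $p=\nu-1$ gives the upper bound. In particular, $\rho_n^*-2=\Theta(1/\nu)$.

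Let $R_p(3)$ be the least $n$ such that every edge coloring of $K_n$ with $p$ colors has a monochromatic triangle. For $p\geq2$ it is known that
\begin{equation}\label{ramsey}
p^{3p/80}\leq R_p(3)-1\leq\lfloor\mathrm{e}\,p!\rfloor.
\end{equation}
The right inequality is from~\cite{GG}. The left one is the triangle case of \cite[Theorem~1.1]{Ram}. (Superexponential growth was first announced by OpenAI in 2026; see also~\cite{Ste}.) Since $R_{\nu-1}(3)\leq n<R_\nu(3)$, we get $\log n=\Theta(\nu\log\nu)$. Hence $\nu=\Theta(\log n/\log\log n)$. \qed

\medskip

The upper bound in (iii) is already informative for moderate sizes. It shows that exponent $3$ soon becomes impossible, and that for large $n$ no cyclic exponent reaches the quasi-cyclic value from~\cite{Mas}.

\begin{Corollary}
If $n\geq17$, then $\rho_n^*<2^{3/2}<3$. If $n\geq327$, then $\rho_n^*<2^{5/4}<3^{4/5}$.
\end{Corollary}

\begin{proof}
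By~\eqref{ramsey}, $\nu(17)\geq4$ and $\nu(327)\geq6$.
\end{proof}

\section{Applications to serial strategies and to $4\times4$ matrices}\label{sec:appl}

\subsection{Serial strategies}

Let $\Orow=(1,2),(1,3),\ldots,(1,n),(2,3),\ldots,(n-1,n)$. Put $m=\lfloor n/2\rfloor$. Let $\omega=1$ for odd $n$ and $\omega=2$ for even $n$.

\begin{Theorem}\label{tm:row}
For $n\geq3$ we have $\rho(\Orow)=\mu^n$, where $\mu$ is the only root greater than $1$ of
\begin{equation}\label{roweq}
(2-\mu^{n-2})\,\mu^{(n-2)(m-\omega)}\,\frac{\mu^{\omega(n-1)}-1}{\mu^\omega-1}=1.
\end{equation}
In particular,
$$\rho(\Orow)=2^{n/(n-2)}-O(2^{-n/2})=2+\frac{4\log2}{n}+O(n^{-2}).$$
For odd $n$ and for $n=4$, the exact process is regular and has order exactly $\rho(\Orow)$ on a nonempty open set of matrices.
\end{Theorem}

\begin{proof}
The left side of~\eqref{roweq} tends to $n-1$ as $\mu\to1$ and vanishes when $\mu^{n-2}=2$. So a root $\mu>1$ exists. Take any such root and put $q=\mu^{n-2}\in(1,2)$ and $\lambda=\mu^n$. We construct a positive eigenvector for $\lambda$. By Proposition~\ref{pr:eig}, this also shows that the root is unique.

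Define
$$u_b=\frac{1-(2-q)q^{b-1}}{q-1},\qquad1\leq b\leq m+1.$$
This sequence is strictly decreasing, $u_1=1$, and $u_{b+1}=qu_b-1$ for $b\leq m$. Equation~\eqref{roweq} is equivalent to $u_{m+1}=\mu^{-\omega}u_{m+1-\omega}$. Together with $u_{m+1}<u_{m+1-\omega}$, this implies $u_{m+1}>0$. It also allows us to extend the sequence to $1\leq b\leq n-1$ so that
\begin{equation}\label{sym}
u_{n-b}=\mu^{2b-n}u_b.
\end{equation}

Put $y_{rs}=\mu^{2s}u_{s-r}$ for $r<s$. For a triangle $r<s<l$, relation~\eqref{sym} turns the three inequalities~\eqref{tri} into
\begin{equation}\label{bc}
\mu^{n-2c}u_b\leq u_{b+c}+u_c
\end{equation}
with $(b,c)=(s-r,\,l-s)$, $(n-l+r,\,s-r)$ and $(l-s,\,n-l+r)$, respectively. The inequalities belonging to a pair $(r,s)$ are those with $b=s-r$ and those with $b=n-s+r$. In both groups $c$ runs once through $1,\ldots,n-1-b$. We show that \eqref{bc} always holds, with equality exactly when $c=1$ and $b\leq m$.

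Let $v_b=u_{b+1}/u_b$ for $1\leq b\leq n-2$. For $b\leq m$ the numbers $v_b=q-1/u_b$ strictly decrease from $q-1<1$. By~\eqref{sym}, $v_bv_{n-1-b}=\mu^{-2}$. Since $n-1-m\leq m$, the whole sequence $v_b$ decreases, and
$$\mu^{-2}<v_b<1,\qquad v_m\leq\mu^{-1}.$$
For $c=1$, inequality~\eqref{bc} reads $q\leq v_b+1/u_b$. This is an equality for $b\leq m$. When $b\geq m$ is increased by one, the right side grows by
$$\frac{1-v_b}{u_{b+1}}-(v_b-v_{b+1})>(1-\mu^{-1})-(\mu^{-1}-\mu^{-2})>0.$$
When $c$ is increased by one, the left side of~\eqref{bc} is multiplied by $\mu^{-2}$, and both terms on the right are multiplied by larger numbers. This proves the assertion about~\eqref{bc}.

Hence $Fy=\lambda y$. A pair $(r,s)$ has two active indices if $s-r=n/2$, and one otherwise. From $\lambda>2$ we get $q>2^{1-2/n}$, and \eqref{roweq} gives $2-q\leq q^{\omega-m}=O(2^{-n/2})$. Since $\lambda=q^{n/(n-2)}$, the asymptotic formula follows.

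For odd $n$, the last assertion is Proposition~\ref{pr:exact}. For $n=4$ we use Remark~\ref{rm:ties} with $d_1>d_2>d_4>d_3$. The pairs $(1,2)$, $(3,4)$, $(2,3)$, $(1,4)$ have the single active indices $3,1,4,2$. The first two become slack through the step $(1,3)$, and the last two through the step $(2,4)$.

The element $(1,3)$ receives its main terms at the steps $(1,4)$ and $(2,3)$, from the slack elements $(3,4)$ and $(1,2)$. In terms of the matrix just before the preceding step $(1,3)$, their signs are those of
$$\frac{a_{13}a_{14}^2}{(d_3-d_1)(d_1-d_4)}\qquad\text{and}\qquad\frac{a_{13}a_{23}^2}{(d_1-d_3)(d_3-d_2)}.$$
The element $(2,4)$ receives its main terms at the steps $(3,4)$ and $(1,2)$, from the slack elements $(2,3)$ and $(1,4)$. In its initial period only the second term occurs. In later periods, in terms of the matrix just before the preceding step $(2,4)$, the signs are those of
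$$\frac{a_{24}a_{34}^2}{(d_2-d_4)(d_4-d_3)}\qquad\text{and}\qquad\frac{a_{24}a_{12}^2}{(d_4-d_2)(d_2-d_1)}.$$
In both cases the two signs agree. So (a) and (b) hold.
\end{proof}

For even $n$ one can apply the theorem to a diagonal block of size $n-1$. Thus the smallest order of a regular exact row-cyclic process is $2+(4\log2)/n+O(n^{-2})$ for both parities of $n$.

\begin{Remark}
Reversing the inner loop raises the excess over $2$ from about $1/n$ to at least a constant times $1/\log n$. Let $\cO$ take the rows from top to bottom, each from right to left. This is a serial ordering with permutations, so the exact method is globally convergent \cite[Section~3.1]{BH}, \cite{HB}. We claim that
$$\rho(\cO)\geq2\,(4/3)^{1/\log_2(n-1)}.$$
Define $\alpha$ by $(n-1)^\alpha=\frac43$. Put $y_{rs}=(s-r)^{-\alpha}\in[\frac34,1]$ and $\lambda=2^{1+\alpha}<3$. The edges of a triangle $r<s<l$ appear in the order $(r,l),(r,s),(s,l)$. The first inequality in~\eqref{tri} follows from the convexity of $b\mapsto b^{-\alpha}$. The other two follow from $\lambda\leq\frac34(1+\lambda)$ and $1\leq\frac34+\frac34$.
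\end{Remark}

\subsection{The $720$ strategies for $n=4$}

Write $rs$ for $(r,s)$. In an ordering of $\mathbf P_4$, replace $12$ and $34$ by $X$, replace $13$ and $24$ by $Y$, and replace $14$ and $23$ by $Z$. The resulting word, up to cyclic shifts and renaming of the letters, is the \emph{pattern} of the ordering.

\begin{Theorem}\label{tm:four}
The exponent of an ordering of $\mathbf P_4$ depends only on its pattern and is given in the table. For each of the $720$ orderings, every regular exact process has at least this order, and some regular exact process has exactly this order.
\end{Theorem}

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lrlll}
\hline
pattern&number&representative&exponent $\rho$&value\\
\hline
$XXYYZZ$&$96$&$12,34,13,24,14,23$&$2+\sqrt5$&$4.236$\\
$XYZZYX$&$144$&$12,13,14,23,24,34$&$\tau^2$, $\tau^3=\tau^2+\tau+1$&$3.383$\\
$XYZZXY$&$288$&$12,13,23,14,34,24$&$\rho^4=2\rho^3+2\rho^2+6\rho-1$&$3.187$\\
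$XYZXZY$&$144$&$12,13,23,34,14,24$&$3$&$3$\\
$XYZXYZ$&$48$&$12,13,23,34,24,14$&$\mu^3$, $\mu^5=\mu^3+\mu^2+1$&$2.919$\\
\hline
\end{tabular}
\end{center}

\medskip

In each equation the largest real root is meant, and the last column is rounded. The first row consists of the parallel orderings of~\cite{BH} and their shifts.

\begin{proof}
We use the three operations from~\cite{BH}: transposing adjacent disjoint pairs, shifting, and relabeling the indices. The first changes neither $F$ nor the exact iterates $A^{[t]}$. The second replaces $x$ by some $x^{(k)}$ and a process by its tail. The third permutes the coordinates. So all three preserve the exponent and the existence of a regular exact process of that order.

Orderings with the same pattern are connected by these operations. To see this, note that relabelings induce all permutations of $X,Y,Z$. A fixed word comes from eight orderings. The double transpositions of the indices split them into two orbits, according to whether the first occurrences of the three letters form a triangle or a star. If the word has two equal adjacent letters, transposing those pairs connects the orbits. For the words $XYZXZY$ and $XYZXYZ$, the shift of length $3$ preserves the word up to renaming and exchanges triangles with stars.

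The $15$ ways of pairing six positions fall into five classes under cyclic shifts. These are the listed patterns, and their sizes are $2,3,6,3,1$. Each pairing comes from $48$ orderings. This gives the second column. It remains to treat the representatives. We list the coordinates of $x$ in the order of the representative.

In the first row, let $\theta=(1+\sqrt5)/2$. The vector $(1,1,\theta,\theta,\theta^2,\theta^2)$ gives equality throughout~\eqref{tri} with $\lambda=\theta^3=2+\sqrt5$. By Theorem~\ref{tm:row}, the same order is attained by an exact process for $n=3$. Adjoining a suitable $1\times1$ diagonal block gives the required process for $n=4$.

The second row is Theorem~\ref{tm:row} for $n=4$. With $\tau=\mu^2$, equation~\eqref{roweq} becomes $(2-\tau)(1+\tau+\tau^2)=1$.

In the third row, take
$$x=\Big(1,\ \frac{\rho^2+4\rho-1}{\rho(\rho-1)^2},\ \frac{2(\rho+1)}{(\rho-1)^2},\ \frac{\rho+1}{\rho-1},\ \frac{4\rho}{(\rho-1)^2},\ \frac{2\rho}{\rho-1}\Big),$$
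which is approximately $(1,1.437,1.750,1.914,2.665,2.914)$. The active indices are $3,4,4,2,2,1$. The first of these six equalities is the quartic equation in the table, and the others hold identically in $\rho$.

In the fourth row, take $x=(3,4,5,6,6,9)$, with active indices $3,4,4,1,2,1$.

In the fifth row, put $b=\mu^3-\mu$ and take $x=(1,b,\mu,b\mu,\mu^2,b\mu^2)$, which is approximately $(1,1.490,1.429,2.129,2.042,3.042)$. The active indices are $3,2,4,2,1,2$. The six equalities reduce to $\mu^3=b+\mu$ and $b\mu^3=\mu^3+\mu$.

In each of the last three rows, at each of the six steps, the sum through the other index exceeds the sum through the listed one by more than $0.3$. Hence $Fx=\rho x$, every pair has one active index, and Proposition~\ref{pr:exact} applies. The lower bound for all regular processes is Theorem~\ref{tm:main}(i).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} E.~Begovi\'c Kova\v{c}, V.~Hari, \emph{Jacobi method for symmetric $4\times4$ matrices converges for every cyclic pivot strategy}, arXiv:1701.02387.

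\bibitem{GG} R.~E.~Greenwood, A.~M.~Gleason, \emph{Combinatorial relations and chromatic graphs}, Canad. J. Math. 7 (1955), 1--7.

\bibitem{Han} E.~R.~Hansen, \emph{On cyclic Jacobi methods}, J. Soc. Indust. Appl. Math. 11 (1963), 448--459.

\bibitem{Har} V.~Hari, \emph{Global and quadratic convergence of the block Jacobi method for Hermitian matrices under the de Rijk pivot strategy}, Electron. Trans. Numer. Anal. 63 (2025), 83--128.

\bibitem{HB} V.~Hari, E.~Begovi\'c Kova\v{c}, \emph{Convergence of the cyclic and quasi-cyclic block Jacobi methods}, arXiv:1604.05825.

\bibitem{Hen} P.~Henrici, \emph{On the speed of convergence of cyclic and quasicyclic Jacobi methods for computing eigenvalues of Hermitian matrices}, J. Soc. Indust. Appl. Math. 6 (1958), 144--162.

\bibitem{LN} B.~Lemmens, R.~Nussbaum, \emph{Nonlinear Perron--Frobenius Theory}, Cambridge University Press, 2012.

\bibitem{Mas} W.~F.~Mascarenhas, \emph{On the convergence of the Jacobi method for arbitrary orderings}, SIAM J. Matrix Anal. Appl. 16 (1995), 1197--1209.

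\bibitem{RH} N.~H.~Rhee, V.~Hari, \emph{On the global and cubic convergence of a quasi-cyclic Jacobi method}, Numer. Math. 66 (1993), 97--122.

\bibitem{Sch} A.~Sch\"onhage, \emph{Zur Konvergenz des Jacobi-Verfahrens}, Numer. Math. 3 (1961), 374--380.

\bibitem{Ste} R.~Steiner, \emph{Multicolor Ramsey numbers of odd cycles are superexponential}, arXiv:2608.02537.

\bibitem{Ram} \emph{The logarithm of the multicolour Ramsey number $R_r(k)$ has order of magnitude $rk\log r$}, arXiv:2612.46683.

\bibitem{Wil} J.~H.~Wilkinson, \emph{Note on the quadratic convergence of the cyclic Jacobi process}, Numer. Math. 4 (1962), 296--300.

\end{thebibliography}

\end{document}
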